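\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{Essentially Optimal Non-Interactive Quantum Certificates\\
for Blackbox Determinants over Finite Fields\\ and for Primality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certificate allows a result to be checked faster than it can be recomputed.
It is essentially optimal when the check takes almost linear time. For the
determinant of a sparse $n\times n$ matrix, the known essentially optimal
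certificates need interaction or a cryptographic assumption. The best
published certificate that needs neither is checked in time $n^{3/2+o(1)}$.

We show that over finite fields both can be dropped, if the certificate is a
quantum state and the verifier is quantum. Over a field with $q\ge n^2$
elements, the determinant of every blackbox matrix has a one-message
certificate of $O(n)$ field registers that is checked with $2$
matrix-times-vector products and $O(n)$ further operations. A wrong value is
accepted with probability at most $9/q^2$, whatever the power of the prover.
Smaller fields cost logarithmic factors. The same method certifies Wiedemann
sequences and lower bounds on the rank at this cost, and the Frobenius form of
a matrix with $k$ invariant factors with $2$ products and
$O(kn)+n^{1+o(1)}$ operations.

Second, we show that every prime $N$ has a certificate of $O(\log N)$ qubits
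that is checked with $(\log N)^{1+o(1)}$ quantum gates, again with no
interaction and no assumption. It certifies the order of an element with a
constant number of group operations. We prove that in generic groups no
classical certificate of comparable size does this with a classical verifier.

Soundness comes from the argument behind Kazhdan's relative property~(T).
\end{abstract}

\section{Introduction}

A long computation is often checked by someone who can no longer question the
machine that ran it. The evidence should then be a single message. It should
be cheap to check, and it should be convincing however powerful its author is.

Pratt's proofs of primality \cite{Pratt} are single messages of this kind.
Pomerance \cite{Pom} reduced the cost of checking a prime $N$ to $O(\log N)$
multiplications modulo $N$, which is still quadratic in the length of $N$.
In dense linear algebra, Freivalds's test \cite{Fre} and the certificates of
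Kaltofen, Nehring and Saunders \cite{KNS} achieve almost linear checking time.

For sparse and structured matrices less is known. Dumas and Kaltofen \cite{DK}
certified their rank in almost linear time by letting the verifier send a
challenge. They remove the challenge with the Fiat--Shamir heuristic, and they
single out the removal of the resulting cryptographic assumptions as a
fundamental open problem. They also ask for certificates for the determinant
of a blackbox matrix. Dumas, Kaltofen, Thom\'e and Villard \cite{DKT,DKTV}
found essentially optimal ones, again interactive. Without interaction or
assumptions, the best published bound that we know for the determinant of a
matrix with $n^{1+o(1)}$ non-zero entries is $n^{3/2+o(1)}$, by the
checkpointing certificate of \cite[Section~3]{DKT}. We know of no better one
even for non-singularity.

We remove both the interaction and the assumptions over finite fields, by
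letting the message be a quantum state. The bounds for a sparse determinant are
now as follows, up to factors $n^{o(1)}$.

\begin{center}
\begin{tabular}{llll}
 & Communication & Soundness & Verifier\\ \hline
\cite{Wie} & none & unconditional & $n^2$\\
\cite{DKT} & one classical message & unconditional & $n^{3/2}$\\
\cite{DKTV} & interactive & unconditional & $n$\\
\cite{DKTV} with Fiat--Shamir & one classical message & heuristic & $n$\\
Theorem~\ref{thm:det} & one quantum message & unconditional & $n$
\end{tabular}
\end{center}

\noindent
A quantum verifier alone does not give this gain in the blackbox model. Without
a certificate he needs a number of matrix-times-vector products linear in $n$
\cite[Corollary~4.11]{CHL}. Ours needs two.

The idea is the following. A similarity transformation $T$ between a matrix and
its normal form has $n^2$ entries, but the superposition $\sum_r\ket{r,Tr}$
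occupies $2n$ registers. The verifier must check that such a state is invariant
under translation by a whole Krylov space, without computing the $n$ Krylov
vectors. He asks for two copies. He adds a random combination of the second
copy and its image under the matrix to the first copy, and checks that the
state has not changed. Then he does the same with the copies exchanged. For a
false claim, the first test forces the first copy to be closer to a violation
than the second, and the second test forces the opposite.

Section~\ref{sec:notions} fixes the model and describes the earlier ideas that
we use. Section~\ref{sec:krylov} gives the basic certificate.
Section~\ref{sec:det} derives certificates for the Frobenius form, the
determinant and the rank. It also bounds the cost of the prover and shows that
the size of the determinant certificate is optimal up to a logarithmic factor.
Section~\ref{sec:prime} carries the method over to abelian groups. This gives
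essentially optimal quantum certificates for primality and for powers modulo a
prime, and a separation from classical certificates in generic groups.

Our certificate for the Frobenius form is essentially optimal only when there
are $n^{o(1)}$ invariant factors. The one for the exact rank is essentially
optimal only when the nullity, or the dimension of the relevant homology, is
$n^{o(1)}$. We do not settle the remaining cases, nor the problem of \cite{DK}
for classical certificates of blackbox matrices.

\section{Notions of certificate}\label{sec:notions}

\subsection{Quantum certificates}

We use Merlin--Arthur proofs with a quantum message \cite{Wat,MW}. The prover,
Peggy, sends classical data and a quantum state. The verifier, Victor, runs a
quantum algorithm on them and on the input. He sends nothing, and the two share
no key, random string or entanglement.

The certificate is \emph{perfectly complete} if every true statement has a
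message that Victor accepts with probability $1$. It is \emph{sound with error
$\varepsilon$} if, for a false statement, he accepts every message with
probability at most $\varepsilon$. By convexity it is enough to consider pure
states. As in \cite{DK}, the certificate is \emph{essentially optimal} if its
size and Victor's cost are $L^{1+o(1)}$ on inputs of size $L$.

Our verifiers leave an honest state unchanged. So Victor can repeat his test
$t$ times on the same registers. This reduces the error to $\varepsilon^t$,
because the bound $\varepsilon$ applies to whatever state the earlier
repetitions leave. He can then pass the certificate to another verifier.

\subsection{Cost model}

Throughout, $\F$ is a finite field with $q$ elements. A \emph{register} has an
orthonormal basis $\ket a$, $a\in\F$. For a subspace $K\subseteq\F^d$ we write
$\ket K=|K|^{-1/2}\sum_{x\in K}\ket x$, and we put $\ket+=\ket\F$.
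Each of the following is one \emph{operation}:
\begin{itemize}
\item a classical field operation, or sampling a random field element;
\item the map $\ket{a,b,c}\mapsto\ket{a,b,c\pm ab}$, where $a$ and $b$ may also
be classical constants;
\item preparing $\ket0$ or $\ket+$, or measuring whether a register is in one
specified of these two states.
\end{itemize}
On qubits with a finite gate set, an operation is performed to precision
$\delta$ by $(\log q+\log(1/\delta))^{O(1)}$ gates. Statements of perfect
completeness refer to exact operations.

A \emph{product} by a blackbox matrix $A$ is the map
$\ket{y,x}\mapsto\ket{y,x\pm Ay}$, as in \cite{CHL}. We write $\mu$ for its
cost. For an explicit sparse matrix, $\mu$ is the number of non-zero entries.
For an $n\times n$ matrix given by a linear straight-line program of length
$\ell$, we have $\mu=O(\ell+n)$: run the program, add its output to $x$, and
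run it backwards \cite{Ben}.

\subsection{Subgroup states and property (T)}

Watrous \cite{Wat} introduced the uniform superposition over a subgroup as a
quantum proof of non-membership. His verifier tests the state by sampling
nearly uniform elements of the subgroup. For a Krylov space this sampling is
as expensive as the computation to be checked. Sun et al.\ \cite{Sun} reduced
the depth of the quantum part of that verifier. Le Gall, Nishimura and Thakkar
\cite{LNT} gave classical proofs for group order and non-membership, checked in
quantum polynomial time. Our concern is the total cost of the verifier.

Our soundness proofs adapt the arguments for relative property~(T) of
$\mathrm{SL}_2(\Z)\ltimes\Z^2$ and the associated expanders
\cite{Mar,GG,Bur}, and their extension to polynomial rings and free rings by
Shalom \cite{Sha} and Kassabov \cite{Kas}. Comparing the valuations of two
coordinates under elementary transformations is an idea from those works. What
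is new here, to our knowledge, is its use to check a long sequential
computation in a constant number of steps, and the certificates that follow.
We prove directly everything that we need.

\section{Quantum certificate for Krylov sequences}\label{sec:krylov}

\subsection{Certifying that a Krylov sequence vanishes}

Let $B\in\F^{d\times d}$ be a blackbox, and let $U,V\in\F^{d\times k}$ be given
explicitly. We certify the statement
\begin{equation}\label{eq:zero}
U^TB^iV=0\qquad\text{for all }i\ge0 .
\end{equation}
Let $K$ be the span of the columns of all the $B^iV$. Victor receives two blocks
$x,y$ of $d$ registers each. The procedure $\textsc{Test}(x\leftarrow y)$ is:
\begin{enumerate}
\item Compute $U^Ty$ in fresh registers, and reject unless they are all
measured to be $\ket0$.
\item Prepare $k+2$ registers $(a,b,c)\in\F\times\F\times\F^k$, each in state
$\ket+$.
\item Apply $x\mapsto x+aBy+by+Vc$.
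\item Reject unless these $k+2$ registers are all measured to be $\ket+$.
\end{enumerate}

\begin{figure}[htbp]\centering
\fbox{\begin{tabular}{lcl}
\emph{Peggy} & Input: $B,U,V$ & \emph{Victor}\\[4pt]
prepares $\ket K\ket K$ & $\xrightarrow{\qquad x,\ y\qquad}$
 & $\textsc{Test}(x\leftarrow y)$\\
 & & $\textsc{Test}(y\leftarrow x)$
\end{tabular}}
\caption{Quantum certificate for a vanishing Krylov sequence}\label{fig:zero}
\end{figure}

\begin{theorem}\label{thm:zero}
Over every finite field, the certificate of Figure~\ref{fig:zero} for
\eqref{eq:zero} is perfectly complete, and it is sound with error
\[
\varepsilon_q=\min\{15/16,\ 9/q^2\}.
\]
It occupies $2d$ registers. Victor performs $2$ products by $B$ and $O(kd)$
further operations.
\end{theorem}

\begin{proof}
For $y\in\F^d$, let $L_y$ be the span of $By$, $y$ and the columns of $V$. Write
a state as $\psi=\sum\psi(x,y)\ket{x,y}$. On the accepting branch of
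$\textsc{Test}(x\leftarrow y)$, step~1 deletes the terms with $U^Ty\ne0$.
Steps 2--4 apply the average, over all $(a,b,c)$, of the permutations in
step~3. That is, they average $\psi(\cdot,y)$ over each coset of $L_y$. So the
accepting branch applies the orthogonal projection $\Pi_1$ onto
\[
E_1=\{\psi:\ \psi(x,y)=0\text{ if }U^Ty\neq0,\quad
\psi(x+z,y)=\psi(x,y)\text{ for }z\in L_y\}.
\]
Define $E_2$ and $\Pi_2$ by exchanging $x$ and $y$. Victor accepts with
probability $\|\Pi_2\Pi_1\psi\|^2$.

\emph{Completeness.} If \eqref{eq:zero} holds, then $U^Ty=0$ and
$L_y\subseteq K$ for every $y\in K$. Hence $\ket K\ket K$ lies in $E_1\cap E_2$.
It is accepted with certainty and is left unchanged.

\emph{Soundness.} Suppose that \eqref{eq:zero} fails. For $x\in\F^d$ let
\[
\nu(x)=\min\{i\ge0:\ U^TB^ix\ne0\}\in\{0,1,2,\dots,\infty\}.
\]
The sets $W_j=\{x:\nu(x)\ge j\}$, for $0\le j\le\infty$, are subspaces. Let
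$\psi_1\in E_1$ be a unit vector, and draw $(x,y)$ with probability
$|\psi_1(x,y)|^2$. We claim that
\begin{equation}\label{eq:order}
\Pr[\nu(x)\ge\nu(y)]\le 1/q,\qquad \Pr[\nu(x)>\nu(y)]\le 1/q^2 .
\end{equation}
Condition on $y$ and on the coset $x+L_y$. Then $x$ is uniform in that coset.
If $W$ is a subspace and $L_y\cap W$ has codimension at least $h$ in $L_y$, then
$x\in W$ with probability at most $q^{-h}$. Put $j=\nu(y)$. We have $j\ge1$,
because $U^Ty=0$.
\begin{itemize}
\item If $j<\infty$, then $\nu(By)=j-1$. So $By\notin W_j$, while
$y\in W_j\setminus W_{j+1}$. Therefore
$L_y\supsetneq L_y\cap W_j\supsetneq L_y\cap W_{j+1}$, which gives both bounds.
\item If $j=\infty$, the event $\nu(x)>\nu(y)$ is empty. Some column of $V$ lies
outside $W_\infty$, since \eqref{eq:zero} fails. So
$L_y\supsetneq L_y\cap W_\infty$, which gives the first bound.
\end{itemize}
This proves \eqref{eq:order}. A unit vector $\psi_2\in E_2$ satisfies the same
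bounds with $x$ and $y$ exchanged.

Split the basis into the three classes $\nu(x)<\nu(y)$, $\nu(x)=\nu(y)$ and
$\nu(x)>\nu(y)$. The three parts of $\psi_1$ have norms at most
$1,\ q^{-1/2},\ q^{-1}$. Those of $\psi_2$ have norms at most
$q^{-1},\ q^{-1/2},\ 1$. By Cauchy--Schwarz on each class,
$|\langle\psi_1,\psi_2\rangle|\le3/q$.

For a bound that is useful for all $q$, let $p_1$ and $p_2$ be the probabilities
of the first class under $\psi_1$ and $\psi_2$. Then $p_1\ge1/2=\sin^2(\pi/4)$
and $p_2\le1/4=\sin^2(\pi/6)$. Hence
\[
|\langle\psi_1,\psi_2\rangle|\le\sqrt{p_1p_2}+\sqrt{(1-p_1)(1-p_2)}
\le\cos(\pi/12)<\sqrt{15/16}.
\]
The operator norm of $\Pi_2\Pi_1$ is the supremum of these inner products. So
Victor accepts with probability at most $\varepsilon_q$.

\emph{Complexity.} In step~3, Victor computes $ay$ in scratch registers, adds
$B(ay)$ to $x$ with one product, and erases $ay$. Everything else takes $O(kd)$
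operations.
\end{proof}

\subsection{Wiedemann's sequence}

For a monic $f\in\F[X]$ of positive degree, let $C_f$ be the matrix of
multiplication by $X$ on $\F[X]/(f)$ in the monomial basis. A product by $C_f$
costs $O(\deg f)$ operations. Let $\lambda_f(r)$ be the coefficient of
$X^{\deg f-1}$ in $r\bmod f$. This is also the coefficient of $X^{-1}$ in the
expansion of $r/f$ in powers of $1/X$. So for $\deg h<\deg f$,
\begin{equation}\label{eq:series}
h/f=\sum_{i\ge0}\lambda_f(X^ih)\,X^{-i-1}.
\end{equation}

\begin{corollary}\label{cor:wied}
Let $A\in\F^{n\times n}$ and $u,v\in\F^n$. Let $f$ be monic and non-constant,
with $\deg h<\deg f\le n$. The identity $\sum_{i\ge0}u^TA^iv\,X^{-i-1}=h/f$ has
a perfectly complete quantum certificate of at most $4n$ registers, with error
$\varepsilon_q$ and verification cost $2\mu+O(n)$.
\end{corollary}

\begin{proof}
By \eqref{eq:series}, the identity is \eqref{eq:zero} for $B=\diag(C_f,A)$, the
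column $V=(h,v)$ and the row $U^T=(\lambda_f,-u^T)$.
\end{proof}

\section{Quantum certificate for the determinant of blackbox
matrices}\label{sec:det}

\subsection{Certifying the Frobenius form}

Let $f_1,\dots,f_k$ be monic non-constant polynomials whose degrees add up to
$n$. The matrix $C=\diag(C_{f_1},\dots,C_{f_k})$ acts on
$\bigoplus_j\F[X]/(f_j)=\F^n$. Let the $j$-th column of $V_0\in\F^{n\times k}$
be the element $1$ of the $j$-th summand. Let the $j$-th row of $U_0^T$ be the
form $\lambda_{f_j}$ on that summand. Two facts are needed.
\begin{enumerate}
\item[(a)] The columns of the matrices $C^iV_0$ span $\F^n$.
\item[(b)] If $U_0^TC^ir=0$ for all $i\ge0$, then $r=0$.
\end{enumerate}
The first is clear. For the second, if $r$ has a component $r_j\ne0$, take
$i=\deg f_j-1-\deg r_j$.

\begin{figure}[htbp]\centering
\fbox{\begin{tabular}{lcl}
\emph{Peggy} & Input: $A\in\F^{n\times n}$ & \emph{Victor}\\[4pt]
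$A=TCT^{-1}$ & $\xrightarrow{\ f_1,\dots,f_k,\ U,\ V\ }$
 & runs Figure~\ref{fig:zero} on\\
$V=TV_0,\ \ U^T=U_0^TT^{-1}$ & & $B=\diag(C,A)$,\\
$\bigl(q^{-n/2}\sum_r\ket{r,Tr}\bigr)^{\otimes2}$
 & $\xrightarrow{\qquad x,\ y\qquad}$
 & $\widehat U=\binom{U_0}{-U},\ \ \widehat V=\binom{V_0}{V}$
\end{tabular}}
\caption{Quantum certificate of similarity. The two arrows form one
message.}\label{fig:sim}
\end{figure}

\begin{theorem}\label{thm:sim}
Over every finite field, the certificate of Figure~\ref{fig:sim} for the
similarity of $A$ and $C$ is perfectly complete, and it is sound with error
$\varepsilon_q$. It consists of $(2k+1)n$ field elements and $4n$ registers.
Victor's cost is $2\mu+O(kn)$.
\end{theorem}

\begin{proof}
Let $K\subseteq\F^n\times\F^n$ be the span of the columns of the
$B^i\widehat V$.

For an honest Peggy, $U^TA^iV=U_0^TC^iV_0$ for all $i$. So \eqref{eq:zero} holds
for $(B,\widehat U,\widehat V)$. By (a), $K$ is the graph of $T$, so her state
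is the one required in Figure~\ref{fig:zero}.

For soundness it suffices to show that \eqref{eq:zero}, for any $U$ and $V$,
implies similarity. By (a), the first projection $K\to\F^n$ is onto. If
$(r,0)\in K$, then \eqref{eq:zero} gives $U_0^TC^ir=0$ for all $i$, and $r=0$ by
(b). So the second projection is injective. Hence $\dim K=n$ and both
projections are bijective, which makes $K$ the graph of an invertible matrix
$T$. As $BK\subseteq K$, we get $AT=TC$. (This is the uniqueness of minimal
realizations \cite{Kal}.)

A product by $B$ costs $\mu+O(n)$, and Theorem~\ref{thm:zero} gives the
complexity.
\end{proof}

To certify the Frobenius form, Victor also checks that each $f_{j+1}$ divides
$f_j$. The minimal polynomial is then $f_1$, and the characteristic polynomial
is $f_1\cdots f_k$. These steps take $n^{1+o(1)}$ operations with fast
polynomial arithmetic.

\subsection{The determinant}

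A matrix is \emph{cyclic} if it is similar to a single $C_f$. We reduce to this
case by the usual diagonal preconditioner \cite{Wie,CEKSTV}, and recall why it
works.

\begin{lemma}\label{lem:diag}
Let $A\in\F^{n\times n}$ be non-singular and let $q\ge n^2$. Then $AD$ is cyclic
for at least half of the invertible diagonal matrices $D$.
\end{lemma}

\begin{proof}
Let $M=A\diag(t_1,\dots,t_n)$ with indeterminates $t_i$, and let
$\chi(t,X)=\det(XI-M)$. This polynomial has degree at most one in each $t_i$.
So a repeated irreducible factor involves no $t_i$. It therefore divides
$\chi(0,X)=X^n$, and is $X$ up to a scalar. This is impossible, because
$\chi(t,0)=\pm t_1\cdots t_n\det A\ne0$.

By Gauss's lemma $\chi$ is square-free over $\F(t)$, so it is the minimal
polynomial of $M$. Hence the $n^2\times n$ matrix whose columns list the entries
of $I,M,\dots,M^{n-1}$ has a non-zero maximal minor. That minor has degree
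$n(n-1)/2$ in $t$. By the Schwartz--Zippel lemma it vanishes on at most a
fraction $n(n-1)/(2(q-1))\le1/2$ of $(\F^*)^n$.
\end{proof}

\begin{theorem}\label{thm:det}
Let $n\ge2$. The determinant of every blackbox matrix $A\in\F^{n\times n}$ has a
perfectly complete quantum certificate with the following costs.
\begin{enumerate}
\item If $q\ge n^2$, it has at most $4n$ field elements and $4n$ registers, and
it is sound with error $9/q^2$. Victor performs at most $2$ products by $A$ and
$O(n)$ further operations.
\item If $q<n^2$, put $\kappa=\lceil\log_qn^2\rceil$. The certificate has
$O(\kappa n)$ field elements and registers, and it is sound with error $9/n^4$.
Victor performs at most $2\kappa$ products and $O(n\log^2n)$ further operations.
\end{enumerate}
\end{theorem}

\begin{proof}
To claim that $\det A=0$, Peggy sends a non-zero kernel vector, which Victor
checks with one product.

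Otherwise, let first $q\ge n^2$. Peggy sends a diagonal matrix $D$ from
Lemma~\ref{lem:diag}, and the certificate of Figure~\ref{fig:sim}, with $k=1$,
that $AD$ is similar to $C_f$. Victor checks that $\det D\ne0$, verifies the
similarity, and outputs $(-1)^nf(0)/\det D$. If this value is wrong, then $AD$
is not similar to $C_f$, and Theorem~\ref{thm:sim} bounds the error. A product
by $AD$ is one product by $A$ and $O(n)$ operations, with $Dy$ held in scratch
registers.

If $q<n^2$, both parties work in the extension of degree $\kappa$. Peggy
supplies its defining polynomial, whose irreducibility Victor checks
deterministically in $(\log n)^{O(1)}$ operations. A register of the extension
is $\kappa$ registers of $\F$. An operation there costs $O(\kappa^2)$ operations
in $\F$, and a product by $A$ costs $\kappa$ products over $\F$.
\end{proof}

Peggy's work is of the same order as in Wiedemann's algorithm, in time and in
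space.

\begin{theorem}\label{thm:prover}
Let $A$ be non-singular, $n\ge2$ and $q\ge n^2$. A quantum prover can produce the
certificate of Theorem~\ref{thm:det} with an expected $O(n)$ products and
$O(n^2)$ further operations, using $O(n)$ registers.
\end{theorem}

\begin{proof}
Peggy picks $D$ and $u,v_0\in\F^n$ at random, and sets $M=AD$. From $2n$ terms,
the Berlekamp--Massey algorithm gives the reduced fraction
$h/f=\sum u^TM^iv_0X^{-i-1}$. If $M$ is cyclic, the determinants of the Krylov
matrices of $(M,v_0)$ and $(M^T,u)$ are non-zero polynomials of degree $n$ in
$v_0$ and in $u$. So $\deg f=n$ with probability at least
$\frac12(1-n/q)^2\ge\frac18$. She repeats until this happens, and then $f(M)=0$.

Let $\bar h$ be the inverse of $h$ modulo $f$, and let $v=\bar h(M)v_0$. By
\eqref{eq:series}, $u^TM^iv=\lambda_f(X^i)$ for all $i$. So she may take $U=u$,
$V=v$ and $Tr=r(M)v$.

It remains to prepare $\sum_{\deg r<n}\ket{r,r(M)v}$. We use Clenshaw's
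recurrence, because it runs in place. Let $P_{-1}=0$, $P_0=1$ and
$P_j=XP_{j-1}+P_{j-2}$. Put registers $\gamma_0,\dots,\gamma_{n-1}$ in state
$\ket+$. Starting from $s_{n+1}=s_n=0$, compute
\[
s_i=s_{i+2}+Ms_{i+1}+\gamma_iv\qquad(i=n-1,\dots,0),
\]
where $s_i$ overwrites $s_{i+2}$. By induction
$s_i=\sum_{j\ge i}\gamma_jP_{j-i}(M)v$. So $s_0=r(M)v$ for $r=\sum\gamma_jP_j$.
Add $s_0$ to fresh registers and run the recurrence backwards.

Finally, for $j=1,\dots,n-1$ in this order and for each $i<j$, add $\gamma_j$
times the coefficient of $X^i$ in $P_j$ to register $i$. Since $P_j$ is monic of
degree $j$, this replaces $\gamma$ by the coefficients of $r$. Each of the two
copies takes $2n$ products and $O(n^2)$ operations.
\end{proof}

\subsection{The rank}

Large sparse ranks often arise in homology, where two matrices with $AA'=0$ are
given together. We treat that setting. For a single matrix take $A'=0$, so that
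$\beta$ below is the nullity.

\begin{corollary}\label{cor:rank}
Let $A\in\F^{m\times n}$ be a blackbox, with $n\ge2$ and $q\ge n^2$. The
following have perfectly complete quantum certificates with error
$\max\{1/q,9/q^2\}$.
\begin{enumerate}
\item Every true lower bound $\rank A\ge r$, with $2$ products and $O(m+n)$
further operations.
\item The ranks of $A$ and of a blackbox $A'\in\F^{n\times l}$ with $AA'=0$,
with at most $4$ products by each and $O(m+l+(1+\beta)n)$ further operations.
Here $\beta=\dim(\ker A/\im A')$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, Peggy names an $r\times r$ submatrix and certifies that its
determinant is not zero. To multiply by the submatrix, Victor pads the input
with zeros. He sends the unwanted output coordinates to registers in state
$\ket+$, which additions leave unchanged.

For the second item, Peggy certifies $\rank A\ge r$ and $\rank A'\ge r'$. With
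$\beta=n-r-r'$, she sends $Y,Z\in\F^{n\times\beta}$ such that
\[
AA'=0,\qquad AZ=0,\qquad Y^TA'=0,\qquad Y^TZ=I_\beta .
\]
For the true ranks such matrices exist: the columns of $Z$ are a basis of a
complement of $\im A'$ in $\ker A$, and $Y$ gives dual linear forms that vanish
on $\im A'$. Victor tests each identity on a random vector \cite{Fre}. The
identities imply $\im A'\oplus\im Z\subseteq\ker A$ and $\rank Z=\beta$, so
$\rank A+\rank A'\le r+r'$. If a claimed rank is wrong, then one of the two
lower bounds or one of the four identities is false.
\end{proof}

\subsection{Optimality of the size}

The certificate of Theorem~\ref{thm:det} has $O(n\log(nq))$ bits and qubits. The
next theorem shows that this is within a logarithmic factor of the minimum, for
a constant number of products. The proof combines the trace argument of
Marriott and Watrous \cite{MW} with the symmetrization of \cite{KNP,CHL}.

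\begin{theorem}\label{thm:size}
Suppose that a verifier receives $s$ qubits in all, and performs $t$ products by
$A\in\F^{n\times n}$ and any number of other operations. Suppose that he accepts
some message with probability at least $2/3$ if $A$ is non-singular, and no
message with probability above $1/3$ if $A$ is singular. Then $2t(s+4)\ge n$.
\end{theorem}

\begin{proof}
The acceptance probability is $\langle\psi,M_A\psi\rangle$ for a positive
semidefinite matrix $M_A$ of order $2^s$. Each entry of the unitary matrix of a
product, controlled or not, is a constant or the indicator of an equation
$Ay=z$. Hence $\tr(M_A^{s+4})$ is a linear combination of indicators of systems
$AY=Z$, where $Y$ has at most $\Delta=2t(s+4)$ columns.

Discarding redundant equations and inconsistent systems, we may assume that the
columns of $Y$ are independent. After column operations, $Z$ consists of $i$
zero columns followed by $j$ independent columns. A uniform matrix of nullity
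$d$ is $GEH$, where $E$ is fixed of nullity $d$ and $G,H$ are uniform invertible
matrices. It satisfies $AY=Z$ with probability
\[
\prod_{a=0}^{i-1}\frac{q^d-q^a}{q^n-q^a}\ \cdot\
\prod_{b=0}^{j-1}\frac{q^n-q^{d+b}}{q^n-q^{i+b}}\ \cdot\
\prod_{b=0}^{j-1}\frac1{q^n-q^b}.
\]
Indeed, the first $i$ columns of $HY$ must lie in $\ker E$, the other $j$ must
be independent modulo $\ker E$, and $G$ must send their images to the
prescribed vectors. So the mean of $\tr(M_A^{s+4})$ over matrices of nullity $d$
is $p(q^d)$, for a polynomial $p$ of degree at most $\Delta$.

Let $\rho=(2/3)^{s+4}$. The hypotheses give $p(1)\ge\rho$, and
$0\le p(q^d)\le2^s3^{-s-4}=\rho/16$ for $1\le d\le n$. Suppose that $\Delta<n$,
and interpolate at $q,\dots,q^n$. The weight of $p(q^d)$ in $p(1)$ has absolute
value
\[
\prod_{\substack{1\le e\le n\\ e\ne d}}\frac{q^e-1}{|q^e-q^d|}
\le\prod_{l\ge1}\frac1{1-2^{-l}}\cdot\prod_{l=1}^{d-1}\frac1{2^l-1}.
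\]
The first factor is less than $4$, and the sum of the second over $d\ge1$ is
less than $3$. Thus $p(1)\le12\rho/16$, a contradiction.
\end{proof}

\section{Quantum certificate for primality}\label{sec:prime}

\subsection{Certifying a homomorphism}

We now replace $\F[X]$ by $\Z$. Let $G$ be a finite abelian group whose elements
have unique encodings. A \emph{group operation} is a multiplication, an
inversion, or a test that a string encodes an element. Given
$g_1,\dots,g_k\in G$, an integer $m\ge2$ and $r_1,\dots,r_k\in\Z/m\Z$, we certify
the statement
\begin{equation}\label{eq:hom}
g_i\mapsto r_i\ \text{ extends to a homomorphism }\
\varphi:H=\langle g_1,\dots,g_k\rangle\to\Z/m\Z .
\end{equation}
For $k=1$ and $r_1=1$, this says that $m$ divides the order of $g_1$.

Write $\ee(t)=\exp(2\pi\sqrt{-1}\,t)$. The certificate holds two residues
$c_1,c_2$ modulo $m$ and two strings $x_1,x_2$. Call a basis state \emph{valid}
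if $\gcd(c_1,c_2,m)=1$ and $x_1,x_2\in G$. On the span of the valid states define
\begin{align*}
S_1\ket{c_1,c_2,x_1,x_2}&=\ket{c_1+3c_2,\ c_2,\ x_1,\ x_2x_1^{-3}},\\
R_{1,i}\ket{c_1,c_2,x_1,x_2}&=\ee(c_1r_i/m)\,\ket{c_1,\ c_2,\ x_1g_i,\ x_2}
\qquad(1\le i\le k).
\end{align*}
Define $S_2$ and $R_{2,i}$ by exchanging the roles of $(c_1,x_1)$ and
$(c_2,x_2)$. The \emph{Hadamard test} of a unitary map $W$ applies $W$
controlled by a qubit in state $(\ket0+\ket1)/\sqrt2$, and measures whether that
qubit is still in this state. It rejects $\psi$ with probability
$\|W\psi-\psi\|^2/4$.

\begin{figure}[htbp]\centering
\fbox{\begin{tabular}{lcl}
\emph{Peggy} & Input: $m,(g_i),(r_i)$ & \emph{Victor}\\[4pt]
$\displaystyle\sum\ee\Bigl(\frac{c_1\varphi(x_1)+c_2\varphi(x_2)}m\Bigr)
\ket{c,x}$
 & $\xrightarrow{\qquad c,\ x\qquad}$ & measures validity\\
over valid $(c,x)$ with $x\in H^2$, & & picks a random $W\in\{S_j,R_{j,i}\}$\\
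normalized & & runs the Hadamard test of $W$
\end{tabular}}
\caption{Quantum certificate for a homomorphism}\label{fig:hom}
\end{figure}

\begin{theorem}\label{thm:hom}
The certificate of Figure~\ref{fig:hom} for \eqref{eq:hom} is perfectly
complete, and it is sound with error $1-1/(800k(k+1))$. Victor performs $O(1)$
group operations, $O(1)$ arithmetic operations and gcds on integers of
$O(\log m)$ bits, and at most one controlled phase map
$\ket c\mapsto\ee(c/m)\ket c$.
\end{theorem}

\begin{proof}
\emph{Completeness.} The quantity $c_1\varphi(x_1)+c_2\varphi(x_2)$ is unchanged
by the substitutions $S_j$. It increases by $c_jr_i$ when $x_j$ is multiplied by
$g_i$. So every $W$ fixes Peggy's state.

\emph{Soundness.} Suppose that \eqref{eq:hom} fails. For a character $\chi$ of
$G$ let $\ket\chi=|G|^{-1/2}\sum_x\chi(x)\ket x$. The vectors
$\ket{c_1,c_2,\chi_1,\chi_2}$ with $\gcd(c_1,c_2,m)=1$ are an orthonormal basis
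of the span of the valid states. We use this basis only in the analysis. To each
of its vectors attach $\theta_1,\theta_2\in(\R/\Z)^k$, defined by
\[
\ee(\theta_{j,i})=\ee(c_jr_i/m)\,\chi_j(g_i)^{-1}.
\]
The map $R_{j,i}$ multiplies the vector by $\ee(\theta_{j,i})$. The map $S_1$
sends it to $\ket{c_1+3c_2,c_2,\chi_1\chi_2^3,\chi_2}$, and so replaces
$(\theta_1,\theta_2)$ by $(\theta_1+3\theta_2,\theta_2)$.

No basis vector has $\theta_1=\theta_2=0$. Otherwise choose integers $a,b$ with
$ac_1+bc_2\equiv1\pmod m$. The character $\chi_1^a\chi_2^b$ would send each
$g_i$ to $\ee(r_i/m)$, and \eqref{eq:hom} would hold.

Let $|\theta|$ be the largest distance from a coordinate of $\theta$ to $\Z$.
Cover the basis by
\[
X_1=\{|\theta_1|\le|\theta_2|<\tfrac18\},\quad
X_2=\{|\theta_2|\le|\theta_1|<\tfrac18\},\quad
X_3=\{\max_j|\theta_j|\ge\tfrac18\}.
\]
The sets $S_1^{-1}X_1$, $X_1$ and $S_1X_1$ are pairwise disjoint. To see this,
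take a vector in $X_1$ and put $\tau=|\theta_2|\in(0,1/8)$. If its image under
$S_1$ or $S_1^2$ were in $X_1$, then $|3\theta_2|$ or $|6\theta_2|$ would be at
most $2\tau$. But $|3\theta_2|=3\tau$, and
$|6\theta_2|\ge\min\{6\tau,1-6\tau\}>2\tau$.

Let $\psi$ be the unit vector left after Victor has found the state valid.
Suppose that $\|W\psi-\psi\|\le\eta=1/(10\sqrt k)$ for all $2k+2$ maps $W$. Let
$\alpha_j$ be the norm of the part of $\psi$ on $X_j$. The parts on the three
disjoint sets above each have norm at least $\alpha_1-\eta$. Hence
$\alpha_1\le1/\sqrt3+\eta$, and the same holds for $\alpha_2$. If
$\theta_{j,i}$ is at distance at least $1/8$ from $\Z$, then
$|\ee(\theta_{j,i})-1|^2>1/2$. Summing over the $2k$ maps $R_{j,i}$ gives
$\alpha_3^2\le4k\eta^2$. So
\[
1\le\alpha_1^2+\alpha_2^2+\alpha_3^2\le2(1/\sqrt3+0.1)^2+0.04<0.96,
\]
which is false. Thus some $W$ has $\|W\psi-\psi\|>\eta$. Victor picks it with
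probability $1/(2k+2)$, and then rejects with probability at least $1/(400k)$.

\emph{Complexity.} Validity is a gcd and two membership tests, which are
computed, measured as one bit, and uncomputed. Each substitution and its inverse
take $O(1)$ operations, so each can be applied in place \cite{Ben}. The phase is
applied to a scratch register holding $c_jr_i\bmod m$.
\end{proof}

\subsection{Primes and modular powers}

\begin{corollary}\label{cor:prime}
The statement ``$N$ is prime'' has a quantum certificate of $O(\log N)$ qubits
that is verified with $(\log N)^{1+o(1)}$ gates. The honest certificate of a
prime is accepted with probability $1-o(1)$. For a composite $N$, every
certificate is accepted with probability at most $1/3$. The same bounds hold for
the statement ``$N$ is prime and $a^e\equiv b\pmod N$'', where $0<a,b,e<N$.
\end{corollary}

\begin{proof}
Let $N\ge3$, $G=(\Z/N\Z)^*$ and $m=N-1$. Peggy sends a primitive root $g$ and the
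certificate of Figure~\ref{fig:hom} for $g\mapsto1$. Victor checks that $g\in G$.
If \eqref{eq:hom} holds, a subgroup of $G$ maps onto $\Z/(N-1)\Z$. Then
$|G|=N-1$, and $N$ is prime.

For the second statement, Peggy also sends the discrete logarithm $s$ of $a$,
and certifies $(g,a,b)\mapsto(1,s,se)$. Victor checks that $g,a,b\in G$. If
\eqref{eq:hom} holds, then $N$ is prime as before and $\varphi$ is a bijection.
So $\varphi(b)=\varphi(a^e)$ gives $b=a^e$.

As $k\le3$, a constant number of repetitions on the same state brings the error
below $1/4$. Multiplication, division and extended gcd of $O(\log N)$-bit
integers have circuits of size $(\log N)^{1+o(1)}$ \cite{Sch,PF}. The phase
$\ee(c/m)$ is applied to precision $\delta$ by computing $O(\log(1/\delta))$ bits
of $c/m$ and rotating each of these qubits. We take for $\delta$ a small constant
multiple of $1/\log N$.
\end{proof}

Peggy can prepare these certificates, up to exponentially small error, in quantum
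polynomial time. She needs only to factor $N-1$ and to compute discrete
logarithms in superposition \cite{Shor}. For comparison, the fast classical
proofs of modular exponentiation that we know, such as \cite{LG}, are
interactive or use the Fiat--Shamir heuristic.

\subsection{Classical certificates in generic groups}

We end by showing that Theorem~\ref{thm:hom} has no classical counterpart in the
generic group model \cite{Shoup}. An instance consists of two $\ell$-bit primes
$p$ and $m$ and an injection $\sigma:\Z/p\Z\to\{0,1\}^{3\ell}$, whose values are
called \emph{labels}. The verifier is given $m$ and $g=\sigma(1)$. He has an
oracle that maps $(\sigma(a),\sigma(b))$ to $\sigma(a-b)$, and returns an error
on all other pairs of strings. The statement is that $m$ divides the order of
$g$, that is, $p=m$. By Theorem~\ref{thm:hom}, it has a certificate of $8\ell$
qubits that is checked with $O(1)$ quantum oracle calls and $\ell^{1+o(1)}$
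gates.

\begin{theorem}\label{thm:generic}
Let $s,t\ge1$ be integers. Suppose that a classical randomized verifier, with a
certificate of $s\ell$ bits and $t$ oracle calls, has completeness $2/3$ and
soundness error $1/3$ on all such instances. Then $s^2t>\ell/50$. In particular
$(s+t)\ell\ge\ell^{4/3}/4$.
\end{theorem}

\begin{proof}
Suppose that $s^2t\le\ell/50$, so that $\ell\ge50$. Fix $p=m$. Run the verifier
$R=10(s+1)$ times on one certificate, with independent coins. A \emph{guess} is a
label that is used as an argument without having appeared before, as $g$, as an
argument or as an answer.

Fix the certificate and the coins, and let $\sigma$ be uniform. Given the past,
all strings that have not yet appeared are equally likely to be labels. So each
new argument is a label with conditional probability at most $2^{1-2\ell}$. More
than $s$ guesses therefore occur with probability at most
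$(2Rt\,2^{1-2\ell})^{s+1}\le2^{-\ell(s+1)}$. Sum over the $2^{s\ell}$
certificates and average over the coins. We find a $\sigma$ such that, on its
honest certificate, more than $s$ guesses occur with probability at most
$2^{-\ell}$. Fix this $\sigma$ and this certificate.

The expected number of runs that contain a guess is at most $s+1$. So some run
$j$ contains a guess with probability at most $1/10$. Hence we can fix the coins
of the earlier runs so that they make $r\le s$ guesses, and so that run $j$ makes
a guess with probability at most $1/5$.

Let $b_0=1$, let $\sigma(b_1),\dots,\sigma(b_r)$ be those guesses, and put
$\pi(z)=\sum z_ib_i\bmod p$ for $z\in\Z^{r+1}$. Call $z$ \emph{short} if
$\|z\|_1\le2^{Rt}$. When run $j$ makes no guess, each of its successful calls
takes $\sigma(\pi(z))$ and $\sigma(\pi(z'))$ to $\sigma(\pi(z-z'))$, with $z$,
$z'$ and $z-z'$ short. This holds because a call at most doubles the largest
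norm in use.

We now imitate these calls in a group of another order. Let $p'\ne p$ be an
$\ell$-bit prime. Put $h=2^{Rt+1}$ and
$\mathcal B=\{z\in\Z^{r+1}:\|z\|_1\le h\}$. Since
$(Rt+3)(s+1)\le46s^2t\le\ell-1$, we have $(2h+1)^{s+1}<\min\{p,p'\}$. A minor of
a matrix with columns in $\mathcal B$ is at most $h^{s+1}$ in absolute value. So
every subset of $\mathcal B$ has the same rank modulo $p$ as modulo $p'$.

Let $\mathcal B_0=\mathcal B\cap\ker\pi$. A vector of
$\mathcal B\setminus\mathcal B_0$ lies outside the span of $\mathcal B_0$ modulo
$p$, hence also modulo $p'$. A random linear form modulo $p'$ that vanishes on
$\mathcal B_0$ vanishes on this vector with probability $1/p'$. As
$|\mathcal B|<p'$, there is a linear form $\pi'$ modulo $p'$ with
$\mathcal B\cap\ker\pi'=\mathcal B_0$. Scale it so that $\pi'(1,0,\dots,0)=1$.

Set $\sigma'(\pi'(z))=\sigma(\pi(z))$ for short $z$. This is well defined and
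injective, because differences of short vectors lie in $\mathcal B$. Give the
other elements of $\Z/p'\Z$ distinct random labels outside the range of
$\sigma$. Consider coins for which run $j$ makes no guess under $\sigma$. It
receives the same answers under $\sigma'$, unless one of its arguments has
become one of these new labels. That has probability at most
$2t\,2^{1-2\ell}<1/10$. So for some $\sigma'$ the verifier accepts the false
instance $(p',m,\sigma')$ with probability at least $2/3-1/5-1/10>1/3$, a
contradiction.
\end{proof}

\end{document}
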